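# Almost global control of position-triggered pendulum walking whenever the mean lean lies inside the foot

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear inverted pendulum model of walking, with longitudinal and lateral motion, when the foothold is a fixed function of the center of mass position. The stepping rule is arbitrary, provided that its cells are polyhedral and that the lean, the offset between the center of mass and the foothold, is bounded. Steps are instantaneous and may be taken in any direction. We prove that a saturated center of pressure can make this hybrid system follow, with exact end states and bounded error, every sufficiently long curve that is feasible with a margin for the spatially averaged dynamics. The required duration is polynomial in the inverse margin. Consequently, if the large-scale mean of the lean lies in the interior of the foot, however small the foot is, any two states outside a set of codimension two can be joined in any sufficiently long prescribed time. This condition is sharp over the class of stepping rules. Under it, a sampled feedback tracks any strictly feasible reference of bounded speed from all these states, robustly in the periodic case. Controllability needs neither periodicity nor a conserved energy. The inputs are obtained by an existence argument.

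## 1 Introduction

A walking robot can correct its motion by shifting the center of pressure (CoP) under its stance foot, or by stepping. The first action is always available, but the size of the foot makes it weak. The second is strong, but it makes the dynamics hybrid. How much can be achieved by combining them is a basic question of legged locomotion.

The question is usually posed for the linear inverted pendulum model (LIPM) of the center of mass (CoM) [2]. When footholds and contact times are planned in advance, the LIPM is an exponentially unstable linear system with a bounded input. No controller then works globally [3], and the recoverable errors of the capture point [4] are no larger than the foot. Adapting the place and time of the steps enlarges the recoverable set [4, 5], by turning the steps into further control inputs.

A different option is to let the CoM position trigger the steps through a fixed rule. Rules of this kind can locally synchronize the longitudinal and lateral motions of a periodic gait [6, 7]. Bertollo, Lunardi, Del Prete and Zaccarian [1] combine such a rule with a saturated CoP feedback, and prove local asymptotic tracking of a longitudinal reference. Their certified basin of attraction is much smaller than the one they observe numerically. They attribute the local character of the problem to saturation, and leave the lateral motion and nonlinear stabilizers open.

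In this paper we show that position-triggered stepping can remove the obstruction caused by saturation altogether. We consider any rule that assigns a foothold to each cell of a polyhedral partition of the ground, with bounded lean, and we prove three results.

1. *Shadowing (Theorem 1).* Average the lean over cubes of side $L$. Every curve that is feasible with a CoP margin $\varepsilon$ for the averaged dynamics, throughout a tube around it, can be followed by the hybrid system with bounded error and exact end states. The curve must last at least a waiting time polynomial in $1/\varepsilon$, and its end states must be regular. Regularity excludes only the states that graze a switching surface or lie where such surfaces meet.
2. *Controllability (Theorem 2).* If the mean lean lies in the interior of the foot, any two regular states can be joined in any sufficiently long time. For every other value of the mean lean, some rule is not controllable.
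3. *Tracking (Theorem 3).* Under the same condition, a sampled feedback stabilizes any strictly feasible reference of bounded speed and reaches it from every regular state. This property is robust when the reference and the rule are periodic.

The mean lean is zero if the robot always stands on the nearest foothold, on any terrain whose gaps are bounded. It is also zero for a direct extension of the rule of [1] to the lateral direction. In both cases, arbitrarily small feet centered at the footholds suffice.

Controllability with small inputs is classically derived from recurrence of the drift; see [8, 9] and, for recent versions, [10, 11]. A general stepping rule conserves no energy, and its free motion need not be recurrent. The closest results without recurrence are the "feeble fish" theorems of Burago, Ivanov and Novikov [12, 13], with related work on the G-equation [14, 15] and constructive versions [16]. They show that $\dot x=b(x)+u$ is controllable with small inputs if $b$ is bounded, locally Lipschitz, incompressible and of small mean. Feldman [15] also gives a polynomial waiting time. Those theorems do not apply here. Our drift in the state space is discontinuous and unbounded, its local averages are large, and the input acts in only half of the directions.

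From that literature we take the idea of combining incompressibility with isoperimetry for the reachable set, and of making a forward and a backward reachable set meet. The new step recovers regularity of the reachable set in the unactuated directions, and uses it to average out the lean along a moving test function. The outcome is a second-order counterpart of the fish theorem, with no assumption on the divergence or the curl of the force.

Our results concern an idealized model. As in [1], steps are instantaneous. Unlike [1], we allow them in every direction, on unbounded terrain. We do not model the swing leg or leg crossing, and the rule has no memory. The constants are far too large for design purposes.

Section 2 presents the model and three lemmas on reachable sets, which are proved in the appendices. Section 3 proves shadowing and controllability. Section 4 selects the feedback, and Section 5 proves its stability properties. Section 6 treats the two rules just mentioned.

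## 2 Hybrid model

### 2.1 Biped dynamics with position-triggered steps

Let $x\in\mathbb R^d$ be the horizontal CoM position and $v=\dot x$. Walking in three dimensions corresponds to $d=2$. We write $\mathbb B(c,r)$ for a closed Euclidean ball.

A *stepping rule* is a locally finite family of closed convex polyhedra $\mathcal C_i$, called cells, together with footholds $p_i$. The cells cover $\mathbb R^d$ and have nonempty, pairwise disjoint interiors. We set $\Sigma:=\bigcup_i\partial\mathcal C_i$ and define the *lean*

$$f(x):=x-p_i,\qquad x\in\operatorname{int}\mathcal C_i .$$

We assume that $|f|\le\bar r$ for some $\bar r$, as the finite length of the legs requires. The *foot* is a compact convex set $U\subset\mathbb R^d$ with nonempty interior. The input $u$ is the CoP position relative to the foothold, and the dynamics is

$$\ddot x=\omega^2\big(f(x)-u\big),\qquad u\in U, \tag{1}$$

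with $\omega>0$. We fix a constant $M$ such that $|f(x)-u|\le M$ for all $x\notin\Sigma$ and $u\in U$.

In the frame of the stance foot, (1) flows linearly. When $x$ passes from $\mathcal C_i$ to $\mathcal C_j$, the position jumps by $p_i-p_j$ and the velocity is unchanged. For $d=1$, $p_i=2i\bar r$ and $\mathcal C_i=p_i+[-\bar r,\bar r]$, this is the model of [1] completed with backward steps.

A state $z=(x,v)$ is *regular* if $x\notin\Sigma$, or if $\Sigma$ coincides near $x$ with a hyperplane to which $v$ is not parallel. Let $\mathcal Z$ be the set of regular states. A *motion* is a curve with locally Lipschitz derivative whose state stays in $\mathcal Z$, and which satisfies (1) almost everywhere for a piecewise continuous input. Its steps are transversal, hence isolated, so sliding and Zeno solutions are never used. We need two elementary properties.

**(P1)** *The set $\mathcal Z$ is open. Each bounded part of its complement lies in finitely many affine subspaces of codimension at least two.*

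Indeed, finitely many facets meet a bounded region. If a state is not regular, then $x$ lies on the relative boundary of a facet, or on two distinct facet hyperplanes, or on a facet hyperplane parallel to $v$.

**(P2)** *Each regular state and each input determine a unique local motion, forward and backward in time. Given a motion on a compact interval, small changes of its initial state and uniformly small measurable additions to its acceleration produce solutions that remain regular and uniformly close to it.*

Existence and uniqueness follow by joining the smooth flows on the two sides of a transversal crossing. Since accelerations are bounded, perturbed solutions have limit points in $C^1$. These solve the unperturbed equation as long as they are regular, and uniqueness identifies them with the given motion.

For comparison, suppose that the foothold is a function $p(t)$ of time alone. The capture point $\xi=x+v/\omega$ then obeys $\dot\xi=\omega(\xi-p(t)-u)$. Two solutions whose capture points differ by more than the diameter of $U$ diverge exponentially, whatever their inputs.

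### 2.2 Mean lean

For $L>0$, let $f_L(x)$ be the average of $f$ over the half-open cube of the grid $L\mathbb Z^d$ that contains $x$. The rule has *mean lean* $\bar f$ if, for every axis-parallel cube $Q$,

$$\lim_{\lambda\to\infty}\frac1{|\lambda Q|}\int_{\lambda Q}f=\bar f. \tag{2}$$

No uniformity with respect to $Q$ is required.

**Proposition 1.** *(i) If the rule is invariant under a full-rank lattice of translations, its mean lean is the average of $f$ over a fundamental domain.*

*(ii) Let the footholds form a locally finite set such that every point is within distance $\bar r$ of one of them, and let the rule select the nearest foothold. Then $\bar f=0$ and $|f_L|\le\sqrt d\,\bar r^2/(2L)$.*

*(iii) If the rule is random, and $f$ is stationary, ergodic and uniformly bounded, then $\bar f=\mathbb E f$ almost surely.*

**Proof:** Items (i) and (iii) state the weak convergence of $f(\lambda\,\cdot)$ to its mean for periodic and ergodic fields [17, Sections 1.1 and 7.1]. In (ii), $f$ is almost everywhere the gradient of the Lipschitz function $\frac12\min_i|x-p_i|^2$, whose values lie in $[0,\bar r^2/2]$. Integrating along coordinate lines shows that each component of $f$ has an average of modulus at most $\bar r^2/(2L)$ over any axis-parallel cube of side $L$. $\square$

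### 2.3 Reference signal

A *strictly feasible reference* is a motion $z_r=(x_r,v_r)$ on $[0,\infty)$ whose input $u_r$ stays in a compact subset of $\operatorname{int}U$. We always assume that $v_r$ is bounded. We fix sampling times $0\le t_0<t_1<\dots$, tending to infinity, with $x_r(t_k)\notin\Sigma$.

We speak of the *periodic case* if, for some $P>0$ and $\ell\in\mathbb R^d$, we have $t_k=kP$ and $x_r(t+P)=x_r(t)+\ell$, and the rule is invariant under translation by $\ell$.

### 2.4 Reachable sets

Fix regular states $z_0,z_1$ and a duration $\tau>0$. In $\mathbb R^{1+2d}$, define

$$\begin{aligned}\Omega&:=\operatorname{int}\{(t,z):t>0,\ \text{a motion on }[0,t]\text{ joins }z_0\text{ to }z\},\\ \Omega'&:=\operatorname{int}\{(t,z):t<\tau,\ \text{a motion on }[t,\tau]\text{ joins }z\text{ to }z_1\}.\end{aligned}$$

If these sets meet, a motion of duration $\tau$ joins $z_0$ to $z_1$. Let $Y:=\partial_t+v\cdot\nabla_x$. By a *test function* we mean a compactly supported Lipschitz function on $\mathbb R^{1+2d}$. The first lemma, proved in Appendix A, expresses the fact that both flows and steps preserve volume.

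**Lemma 1.** *The points $(0,z_0)$ and $(\tau,z_1)$ belong to the closures of $\Omega$ and $\Omega'$, respectively. For every measurable function $a(t,x)$ with values in $U$ and every test function $\varphi\ge0$,*

$$\int_\Omega\Big(Y\varphi+\omega^2(f-a)\cdot\nabla_v\varphi\Big)\le0. \tag{3}$$

*The opposite inequality holds for $\Omega'$.*

We isolate the part of (3) that yields regularity. For $0<\beta\le1$, an open set $\Omega$ is called *$\beta$-invariant* if there is a measurable $G(t,x)$ with $|G|\le1$ such that

$$\int_\Omega\Big(Y\varphi+(G+a)\cdot\nabla_v\varphi\Big)\le0 \tag{4}$$

for all constant vectors $|a|\le\beta$ and all test functions $\varphi\ge0$.

Write $|Dg|:=|Yg|+|\nabla_vg|$, understood as a total variation measure when $g$ is not Lipschitz, and let $\|Dg\|$ be its total mass. We use the Galilean group law and the associated boxes,

$$(t,x,v)\circ(s,y,q):=(t+s,\ x+y+sv,\ v+q),\qquad \mathcal B_r:=\{|s|<r,\ |y|<r^2,\ |q|<r\}.$$

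For fixed $\zeta$, the map $w\mapsto\zeta\circ w$ is affine, preserves volume, and commutes with $Y$ and $\nabla_v$. From now on, $c$ and $C$ denote positive constants depending only on $d$, which may change from line to line.

**Lemma 2.** *(i) If $\Omega$ is $\beta$-invariant and $\varphi$ is a test function of any sign, then*

$$\|D(\mathbf 1_\Omega\varphi)\|\le\frac C\beta\int_\Omega|D\varphi|. \tag{5}$$

*(ii) If $g\in L^1$, $\|Dg\|<\infty$ and $w\in\mathcal B_r$, then*

$$\int|g(\zeta\circ w)-g(\zeta)|\,d\zeta\le3r\|Dg\|. \tag{6}$$

Inequality (6) controls translations in $x$, although the input does not act on $x$. The last lemma says that a reachable set almost fills a ball of definite size near its starting point, regardless of the geometry of the cells. Lemmas 2 and 3 are proved in Appendices B and C.

**Lemma 3.** *For each $\theta\in(0,1)$ there is $c_\theta\in(0,1)$, depending only on $\theta$ and $d$, with the following property. Let $\Omega$ be $\beta$-invariant, let $\zeta_*=(t_*,x_*,v_*)$ belong to its closure with $|v_*|\le1$, and let $0<R\le1$. Then $\Omega$ covers at least the fraction $1-\theta$ of some Euclidean ball centered within distance $6R$ of $\zeta_*$, with radius*

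$$s=\frac{c_\theta\,\beta^2R^2}{\log^2(2/\beta)}.$$

## 3 Main controllability result

**Theorem 1.** *There is a constant $C_d$, depending only on $d$, such that the following holds for every stepping rule and every foot. For $L>0$ and $0<\varepsilon\le M$, set*

$$T_*:=\frac{C_d}{\omega}\Big(\frac M\varepsilon\Big)^{10}\sqrt{\frac LM},\qquad R_*:=2M\omega^2T_*^2. \tag{7}$$

*Let $T\ge T_*$, and let $\gamma:[0,T]\to\mathbb R^d$ have a Lipschitz derivative and regular initial and final states. Suppose that, for almost every $t$,*

$$\mathbb B\big(f_L(x)-\ddot\gamma(t)/\omega^2,\ \varepsilon\big)\subset U\qquad\text{whenever }|x-\gamma(t)|\le R_*. \tag{8}$$

*Then there is a motion $x$ on $[0,T]$ with the same initial and final states as $\gamma$, such that*

$$|x(t)-\gamma(t)|\le R_*,\qquad|\dot x(t)-\dot\gamma(t)|\le3M\omega^2T_*\qquad\text{for all }t. \tag{9}$$

**Proof:** *Step 1: reduction to one piece.* Divide $[0,T]$ into equal intervals of length $\tau\in[T_*,2T_*]$. Since $\Sigma$ is nowhere dense, an arbitrarily small $C^2$ perturbation of $\gamma$, vanishing near $0$ and $T$, makes its states at all division points regular. The perturbed curve, still called $\gamma$, satisfies (8) with $\varepsilon/2$ and $R_*/2$. In particular $|\ddot\gamma|\le M\omega^2$, because $|f_L-u|\le M$ for all $u\in U$.

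It suffices to join the end states of each piece by a motion of duration $\tau$. Indeed, $x-\gamma$ then vanishes with its derivative at both ends of the piece, and its second derivative is bounded by $2M\omega^2$. Every time is within $T_*$ of an end, so $|x-\gamma|\le M\omega^2T_*^2$ and $|\dot x-\dot\gamma|\le2M\omega^2T_*$. This gives (9) for the original curve.

Consider one piece, with time interval $[0,\tau]$, and the sets $\Omega,\Omega'$ defined by its end states. We assume that $\Omega\cap\Omega'=\emptyset$ and derive a contradiction.

*Step 2: scaling.* Replace $(t,x,v)$ by

$$\Big(\frac t\tau,\ \frac{x-\gamma(0)-t\dot\gamma(0)}{M\omega^2\tau^2},\ \frac{v-\dot\gamma(0)}{M\omega^2\tau}\Big),$$

keeping the same names for the variables, the curve and the sets. Put

$$\beta:=\frac{\varepsilon}{2M},\qquad h:=\frac{L}{M\omega^2\tau^2}.$$

Let $F(t,x)$ and $F_h(t,x)$ denote $f/M$ and $f_L/M$ in the new variables. For each $t$, the function $F_h(t,\cdot)$ is the average of $F(t,\cdot)$ over the cubes of a translate of the grid $h\mathbb Z^d$. Also $|F-F_h|\le2$. On $[0,1]$ we have $|\gamma|,|\dot\gamma|,|\ddot\gamma|\le1$. Since $M\omega^2\tau^2/4\le R_*/2$, for almost every $t$,

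$$\mathbb B\big(F_h(t,x)-\ddot\gamma(t),\ \beta\big)\subset U/M\qquad\text{whenever }|x-\gamma(t)|\le\tfrac14. \tag{10}$$

Inequality (3) becomes

$$\int_\Omega\Big(Y\varphi+(F-a)\cdot\nabla_v\varphi\Big)\le0,\qquad a(t,x)\in U/M. \tag{11}$$

The set $U/M$ contains a ball of radius $\beta$. Subtracting its center from $F$ gives a function $G$ for which (4) holds, so $\Omega$ is $\beta$-invariant. By the last assertion of Lemma 1, so is the image of $\Omega'$ under the isometry $(t,x,v)\mapsto(1-t,x,-v)$.

*Step 3: two almost full balls.* Let $\theta\in(0,1/4]$ and $c_0\in(0,1/24]$ be constants depending only on $d$, to be fixed below. Apply Lemma 3 with $R=c_0\beta$ to both sets. We obtain balls $B^-$ and $B^+$ of radius

$$s=c\,\beta^4/\log^2(2/\beta), \tag{12}$$

such that $\Omega$ covers at least the fraction $1-\theta$ of $B^-$, and $\Omega'$ covers at least the same fraction of $B^+$. Their centers $(t^\pm,x^\pm,v^\pm)$ are within $6R$ of $(0,0,0)$ and $(1,\gamma(1),\dot\gamma(1))$, respectively. Since $\Omega\subset\{t>0\}$, $\Omega'\subset\{t<1\}$ and $\theta<1/2$, we have $t^->0$ and $t^+<1$. Moreover, $t^+-t^-\ge1/2$.

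On $[t^-,t^+]$, add a cubic polynomial to $\gamma$ so that the resulting curve $\tilde\gamma$ has the states $(x^\pm,v^\pm)$ at the times $t^\pm$. The cubic and its first two derivatives are bounded by $CR$. We fix $c_0$ so that this bound is at most $\beta/8$. By (10),

$$a(t,x):=F_h(t,x)-\ddot{\tilde\gamma}(t)\in U/M\qquad\text{whenever }|x-\tilde\gamma(t)|\le\tfrac18, \tag{13}$$

for almost every $t\in[t^-,t^+]$. Elsewhere we let $a$ be a fixed point of $U/M$.

*Step 4: a moving test function.* Let $\sigma:=s/6$, and note that $2\sigma\le1/8$. Fix a smooth probability density $\eta_0$ supported in the unit ball of $\mathbb R^{2d}$, and define

$$\begin{aligned}\eta(t,x,v)&:=\sigma^{-2d}\,\eta_0\Big(\frac{x-\tilde\gamma(t)-t\,(v-\dot{\tilde\gamma}(t))}\sigma,\ \frac{v-\dot{\tilde\gamma}(t)}\sigma\Big),\\ \psi(t)&:=\min\Big\{1,\ \frac{t-t^-}\sigma,\ \frac{t^+-t}\sigma\Big\}.\end{aligned}$$

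Let $\varphi:=\psi\eta$ for $t\in[t^-,t^+]$, and $\varphi:=0$ otherwise. This is a nonnegative test function. On its support, $|v-\dot{\tilde\gamma}|\le\sigma$ and $|x-\tilde\gamma|\le2\sigma$, so (13) applies there. The operator $Y+\ddot{\tilde\gamma}\cdot\nabla_v$ annihilates both arguments of $\eta_0$. Therefore (11) gives

$$\int_\Omega\dot\psi\,\eta\ \le\ -\int_\Omega(F-F_h)\cdot\nabla_v\varphi. \tag{14}$$

For each $t$, the function $\eta$ has integral one in $(x,v)$. Hence $\dot\psi\eta=k^--k^+$, where $k^\pm$ are probability densities corresponding to the two ramps of $\psi$. The first two derivatives of $\tilde\gamma$ are bounded by $2$. On the support of $k^\pm$ we thus have $|t-t^\pm|\le\sigma$, $|x-x^\pm|\le4\sigma$ and $|v-v^\pm|\le3\sigma$, so this support lies in $B^\pm$.

Moreover, $k^\pm\le C_1/|B^\pm|$ for some $C_1\ge1$ depending only on $d$ and $\eta_0$. We fix $\theta:=1/(4C_1)$. Since $\Omega$ is disjoint from $\Omega'$,

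$$\int_\Omega\dot\psi\,\eta\ \ge\ (1-C_1\theta)-C_1\theta=\tfrac12. \tag{15}$$

*Step 5: the oscillating part of the lean.* Let $g:=\mathbf 1_\Omega\,\partial_{v_j}\varphi$ for some $j$. The function $\partial_{v_j}\varphi$ has Lipschitz constant at most $C\sigma^{-2d-2}$. Its support has volume at most $C\sigma^{2d}$, and $|v|\le3$ there. By (5),

$$\|Dg\|\le C\beta^{-1}\sigma^{-2}.$$

For each $(t,v)$, let $g_h$ be the average of $g$ in $x$ over the cubes that define $F_h$. Since $F-F_h$ has zero average on each of these cubes,

$$\Big|\int(F-F_h)_j\,g\Big|=\Big|\int(F-F_h)_j\,(g-g_h)\Big|\le2^{d+1}\sup_{|y|_\infty\le h}\int|g(t,x+y,v)-g(t,x,v)|.$$

By (6) with $w=(0,y,0)$, the right-hand side is at most $C\sqrt h\,\|Dg\|$. Summing over $j$ and using (12), (14) and (15), we obtain

$$\tfrac12\le C\sqrt h\,\beta^{-9}\log^4(2/\beta)\le C\sqrt h\,\beta^{-10}.$$

On the other hand, $\tau\ge T_*$ and (7) give $\sqrt h\le(2\beta)^{10}/C_d$. This is a contradiction if $C_d$ is large enough. $\square$

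When the rule has a mean lean, the averaged dynamics at large scales is the double integrator $\ddot x=\omega^2(\bar f-u)$, which has no exponential instability. This leads to the next result.

**Theorem 2.** *(i) Suppose that the rule has mean lean $\bar f\in\operatorname{int}U$. Then there are $\kappa,T_0>0$ such that, for every $T\ge T_0$, any two regular states satisfying $|x|\le\kappa T^2$ and $|v|\le\kappa T$ are joined by a motion of duration exactly $T$. In particular, any two regular states can be joined in every sufficiently long time.*

*(ii) For every foot $U$ and every $\bar f\notin\operatorname{int}U$, there is a lattice-periodic rule with mean lean $\bar f$ and a nonempty open set of regular states from which no motion comes to rest.*

**Proof:** (i) Choose $\varepsilon>0$ with $\mathbb B(\bar f,3\varepsilon)\subset U$. Given $T$, choose $L$ so that $T_*=T$. By (7), $L=\lambda T^2$ with $\lambda$ independent of $T$. The cubic $\gamma$ joining the two states satisfies $|\gamma|\le C\kappa T^2$ and $|\ddot\gamma|\le C\kappa$. Fix $\kappa$ so that $C\kappa\le\omega^2\varepsilon$.

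All points within $R_*=2M\omega^2T^2$ of $\gamma$ lie in cubes $T^2Q$, where $Q$ ranges over a finite family of cubes of the grid $\lambda\mathbb Z^d$. This family depends neither on $T$ nor on the two states. By (2), $|f_L-\bar f|\le\varepsilon$ on all these cubes once $T$ is large. Then (8) holds and Theorem 1 applies.

(ii) By convexity, there is a unit vector $n$ with $n\cdot(\bar f-u)\ge0$ for all $u\in U$. In orthonormal coordinates with first axis $n$, take the footholds $p\in2\mathbb Z^d$ and the cells $p+\bar f+[-1,1]^d$. The mean lean is $\bar f$ by Proposition 1.

Put $y:=n\cdot(f(x)-\bar f)$ and $q:=n\cdot v$. The quantity $E:=q^2-\omega^2y^2$ is unchanged by steps, and between steps

$$\dot E=2\omega^2q\;n\cdot(\bar f-u).$$

Thus $E$ does not decrease while $q>0$. If $q(0)>0$ and $E(0)>0$, then $q^2\ge E\ge E(0)$ at all later times. $\square$

Item (ii) shows that the condition is sharp over the class of rules. We do not claim that it is necessary for each individual rule.

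The proofs of Theorem 1 and Theorem 2(i) use only that $f$ is bounded and agrees on each open cell with a smooth map defined on $\mathbb R^d$. They therefore cover nonlinear position-dependent leg forces. With the single cell $\mathbb R^d$, they show that a particle in any bounded smooth force field of zero mean is globally controllable by an arbitrarily small force.

## 4 Feedback control selection

We return to the LIPM, assume that $\bar f\in\operatorname{int}U$, and fix a reference as in Section 2.3. A *sampled feedback* assigns an input on $[t_k,t_{k+1})$ to each pair $(k,z)\in\mathcal S:=\mathbb N\times\mathcal Z$, where $z$ is the state measured at time $t_k$. In the periodic case we identify $(k,x,v)$ with $(k+1,x+\ell,v)$. Then $\mathcal S=\mathcal Z$, and the feedback below is periodic. The construction follows the ideas of sequential composition [18] and patchy feedback [19].

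*Local law.* Choose $\delta_k\in(0,t_{k+1}-t_k)$ such that $x_r$ stays in one open cell on $[t_k,t_k+\delta_k]$. Let $e$ be the cubic with $(e,\dot e)=z-z_r(t_k)$ at time $t_k$ and $(e,\dot e)=0$ at time $t_k+\delta_k$, extended by zero afterwards. Set

$$u:=u_r+e-\ddot e/\omega^2. \tag{16}$$

There is $\rho_k>0$ such that, if $|z-z_r(t_k)|\le\rho_k$, then $u\in U$ and $x_r+e$ stays in the same open cell on $[t_k,t_k+\delta_k]$. Substitution in (1) shows that the resulting motion is $x_r+e$. Let $\mathcal K_0\subset\mathcal S$ be the set of these pairs $(k,z)$.

*Global law.* The next proposition extends the local law to all regular states.

**Proposition 2.** *There are compact sets $\mathcal K_1,\mathcal K_2,\ldots\subset\mathcal S$ whose interiors cover $\mathcal S$, and inputs $u_1,u_2,\dots$, each defined on one sampling interval, with the following property. For each $n\ge1$ there is $n'\in\{0,\dots,n-1\}$ such that $u_n$ produces, from every point of $\mathcal K_n$, a motion that ends in $\operatorname{int}\mathcal K_{n'}$.*

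**Proof:** Fix $(k,z)\in\mathcal S$. The velocity $v_r$ is bounded, so $x_r$ grows at most linearly. By Theorem 2(i), for some $j>k$ there is a motion from $z$ at time $t_k$ to $z_r(t_j)$ at time $t_j$. Its final point lies in $\operatorname{int}\mathcal K_0$.

Working backward with (P2), choose closed balls of positive radius in $\mathcal Z$ around its states at $t_{j-1},\dots,t_k$. We choose them so that its input carries each ball into the interior of the following one, and the last ball into $\operatorname{int}\mathcal K_0$.

Countably many such chains suffice for the interiors of their first balls to cover $\mathcal S$. List the balls chain by chain, running through each chain from its end to its beginning. $\square$

Define

$$\nu(k,z):=\min\{n\ge0:(k,z)\in\mathcal K_n\}. \tag{17}$$

The feedback applies (16) if $\nu=0$, and $u_\nu$ otherwise.

## 5 Main stability result

**Theorem 3.** *Suppose that the rule has mean lean $\bar f\in\operatorname{int}U$, and let $z_r$ be a strictly feasible reference of bounded speed. The feedback (16), (17) has the following properties.*

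*(i) From every regular state at any sampling time, the closed-loop solution is a motion defined for all later times. It coincides with $z_r$ after a finite time.*

*(ii) For each $k$ there is $\Gamma_k$ such that $|z(t_k)-z_r(t_k)|\le\rho_k$ implies $|z(t)-z_r(t)|\le\Gamma_k|z(t_k)-z_r(t_k)|$ for all $t\ge t_k$.*

*(iii) In the periodic case, $\rho_k$ and $\Gamma_k$ do not depend on $k$. Moreover, for every compact $\mathcal K\subset\mathcal Z$ and every $\alpha>0$, there are $\delta>0$ and $J\in\mathbb N$ with the following property. Under measurement errors and additive acceleration disturbances of size at most $\delta$, every solution starting in $\mathcal K$ at time $0$ remains regular for all time, its steps are at least $\delta$ apart in time, and $|z(t)-z_r(t)|\le\alpha$ for $t\ge t_J$.*

**Proof:** The function $\nu$ serves as a discrete Lyapunov function. It is finite on $\mathcal S$ and, by Proposition 2, it decreases strictly at each sample until it vanishes. The law (16) then cancels the error within one interval, and afterwards it equals $u_r$. This proves (i). Item (ii) holds because the cubic $e$ depends linearly on the initial error.

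In the periodic case, the local law is the same for all $k$. Choose $n_*$ such that the interiors of $\mathcal K_0,\dots,\mathcal K_{n_*}$ cover $\mathcal K$. These sets are all compact. The unperturbed motions over one period from each of them, with the corresponding inputs, form a compact family and stay in a compact subset of $\mathcal Z$.

Suppose that the measured state $\hat z$ satisfies $\nu(\hat z)\le n_*$. For small $\delta$, this holds at the first sample. By (P2) and compactness, the true solution over the next period differs from the unperturbed motion issued from $\hat z$ by at most $\mu(\delta)$. Here $\mu(\delta)$ is independent of $\hat z$ and tends to zero with $\delta$.

The unperturbed image of each $\mathcal K_n$ with $n\ge1$ is a compact subset of $\operatorname{int}\mathcal K_{n'}$, and the image of $\mathcal K_0$ is its center. For small $\delta$, the value of $\nu$ at the measured state therefore still decreases to zero within $n_*$ samples, and then stays zero. From $J:=n_*+1$ on, the sampled error is at most $\mu(\delta)$. The error between samples is then at most $\Gamma_0(\mu(\delta)+\delta)+\mu(\delta)$, which is below $\alpha$ for small $\delta$.

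Finally, modulo the translation $\ell$, all these solutions stay in one compact subset of $\mathcal Z$. At each step taken in this subset, $\Sigma$ is a hyperplane in a ball of fixed radius, and the normal velocity is bounded away from zero. Speeds and accelerations are bounded, so the time between steps has a positive lower bound. We take $\delta$ below this bound. $\square$

## 6 Examples

### 6.1 The alternating gait in three dimensions

For $\bar x,\bar y>0$, take

$$p_{kj}=\big(2k\bar x,\ (-1)^k\bar y+4j\bar y\big),\qquad\mathcal C_{kj}=p_{kj}+[-\bar x,\bar x]\times[-2\bar y,2\bar y],\qquad k,j\in\mathbb Z.$$

As in [1], the robot steps forward when its longitudinal lean reaches $\bar x$, with alternating lateral offsets. It also steps backward or sideways when it leans too far in those directions. By Proposition 1, $\bar f=0$. The field $f$ is not a gradient, because its tangential component jumps at a forward step.

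For any step period $T_s>0$, the usual symmetric gait is

$$x_r(kT_s+t)=\Big(2k\bar x+\bar x\,\frac{\sinh\omega t}{\sinh(\omega T_s/2)},\ \ (-1)^k\bar y\Big[1-\frac{\cosh\omega t}{\cosh(\omega T_s/2)}\Big]\Big),\qquad|t|\le\frac{T_s}2.$$

This curve is $C^1$ and solves (1) with $u_r=0$. It crosses $\Sigma$ transversally at the points $((2k+1)\bar x,0)$, which are not corners. We are in the periodic case, with $P=2T_s$ and $\ell=(4\bar x,0)$.

Theorem 3 therefore applies to every foot with $0\in\operatorname{int}U$. The gait, including its timing and its lateral sway, is recovered from every regular state.

### 6.2 Nearest-foothold walking on irregular terrain

For this rule, the bounds depend on the terrain only through $\bar r$.

**Proposition 3.** *Consider the rule of Proposition 1(ii), with $U=\mathbb B(0,\bar u)$ and $0<\bar u\le\bar r$.*

*(i) The conclusion of Theorem 1 holds, with $M=2\bar r$ and $T_*=C\omega^{-1}(\bar r/\bar u)^{21/2}$, for every curve of duration at least $T_*$ with regular end states and $|\ddot\gamma|\le\omega^2\bar u/2$.*

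*(ii) The infimum of the times needed to come to rest from a regular state $(x,v)$ is $(1+o(1))\,|v|/(\omega^2\bar u)$ as $|v|\to\infty$.*

*(iii) Any motion from rest above a foothold to rest with $|f|=\bar r/2$ lasts at least $\bar r/(8\omega\bar u)$.*

**Proof:** For (i), take $\varepsilon=\bar u/4$ and $L=2\sqrt d\,\bar r^2/\bar u$. Then $|f_L|\le\bar u/4$, so (8) holds.

For the upper bound in (ii), fix $\delta\in(0,1/3)$, take $\varepsilon=\delta\bar u$, and choose $L$ with $|f_L|\le\delta\bar u$. Let $\gamma$ brake along a straight line at the rate $(1-3\delta)\omega^2\bar u$, and perturb it slightly so that it stops outside $\Sigma$. Theorem 1 applies once $|v|$ is large, and $\delta$ is arbitrary.

For the lower bounds, set $W:=\big(|v|^2+\omega^2(\bar r^2-|f|^2)\big)^{1/2}$. This quantity is unchanged by steps, and $\frac{d}{dt}W^2=-2\omega^2v\cdot u$ between steps. Since $|v|\le W$, it varies at a rate of at most $\omega^2\bar u$. In (ii) it falls from at least $|v|$ to at most $\omega\bar r$. In (iii) it falls by $(1-\sqrt3/2)\,\omega\bar r>\omega\bar r/8$. $\square$

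By (ii), the double integrator gives the exact asymptotic braking time. By (iii), the waiting time in (i) must in general grow at least linearly in $\bar r/\bar u$.

## 7 Conclusions

With steps triggered by a clock, the size of the foot bounds the errors from which the LIPM can recover. With steps triggered by position and a bounded lean, the LIPM can follow the long trajectories that are feasible with a margin for its averaged dynamics. If the mean lean lies inside the foot, this yields controllability and feedback tracking from every regular state, for the longitudinal and lateral motions together.

Several questions remain open. The exponent in (7) has not been optimized, and our lower bound is only linear. The feedback relies on inputs that we do not compute. It would also be valuable to treat rules with memory, such as hysteresis or constraints on leg crossing, and to quantify the basin of attraction under a prescribed minimum step duration.

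## References

[1] R. Bertollo, G. Lunardi, A. Del Prete, and L. Zaccarian. Hybrid Lyapunov-based feedback stabilization of bipedal locomotion based on reference spreading. arXiv:2405.02184, 2024.

[2] S. Kajita, F. Kanehiro, K. Kaneko, K. Fujiwara, K. Harada, K. Yokoi, and H. Hirukawa. Biped walking pattern generation by using preview control of zero-moment point. In *IEEE International Conference on Robotics and Automation*, 2003.

[3] E. D. Sontag. An algebraic approach to bounded controllability of linear systems. *International Journal of Control*, 39(1), 1984.

[4] T. Koolen, T. de Boer, J. Rebula, A. Goswami, and J. Pratt. Capturability-based analysis and control of legged locomotion, Part 1. *International Journal of Robotics Research*, 31(9), 2012.

[5] M. Khadiv, A. Herzog, S. A. A. Moosavian, and L. Righetti. Walking control based on step timing adaptation. arXiv:1704.01271.

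[6] H. Razavi, A. M. Bloch, C. Chevallereau, and J. W. Grizzle. Symmetry in legged locomotion: a new method for designing stable periodic gaits. *Autonomous Robots*, 41, 2017.

[7] C. Chevallereau, H. Razavi, D. Six, Y. Aoustin, and J. Grizzle. Self-synchronization and self-stabilization of 3D bipedal walking gaits. *Robotics and Autonomous Systems*, 100, 2018.

[8] C. Lobry. Controllability of nonlinear systems on compact manifolds. *SIAM Journal on Control*, 12, 1974.

[9] B. Bonnard. Contrôlabilité des systèmes non linéaires. *Comptes Rendus de l'Académie des Sciences de Paris*, 292, 1981.

[10] J.-B. Caillau, L. Dell'Elce, A. Herasimenka, and J.-B. Pomet. On the controllability of nonlinear systems with a periodic drift. arXiv:2403.04718.

[11] S. Kryzhevich and E. Stepanov. Minimal points and non-holonomic controllability on compact manifolds. arXiv:2509.24084.

[12] D. Burago, S. Ivanov, and A. Novikov. A survival guide for feeble fish. arXiv:1605.01702.

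[13] D. Burago, S. Ivanov, and A. Novikov. Feeble fish in time-dependent waters and homogenization of the G-equation. arXiv:1712.08395.

[14] P. Cardaliaguet, J. Nolen, and P. E. Souganidis. Homogenization and enhancement for the G-equation. *Archive for Rational Mechanics and Analysis*, 199, 2011.

[15] W. M. Feldman. Recovering coercivity for the G-equation in general random media. arXiv:1911.00781.

[16] S. Kryzhevich and E. Stepanov. Constructive controllability for incompressible vector fields. arXiv:2203.14120.

[17] V. V. Jikov, S. M. Kozlov, and O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals*. Springer, 1994.

[18] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek. Sequential composition of dynamically dexterous robot behaviors. *International Journal of Robotics Research*, 18(6), 1999.

[19] F. Ancona and A. Bressan. Patchy vector fields and asymptotic stabilization. *ESAIM: Control, Optimisation and Calculus of Variations*, 4, 1999.

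[20] L. Hörmander. Hypoelliptic second order differential equations. *Acta Mathematica*, 119, 1967.

[21] N. Garofalo and D.-M. Nhieu. Isoperimetric and Sobolev inequalities for Carnot–Carathéodory spaces and the existence of minimal surfaces. *Communications on Pure and Applied Mathematics*, 49, 1996.

## A Proof of Lemma 1

Equation (1) and the set $\mathcal Z$ are invariant under the time reversal $(t,x,v)\mapsto(\tau-t,x,-v)$, which changes the signs of $Y$ and $\nabla_v$. It therefore suffices to treat $\Omega$.

Apply a constant input in $\operatorname{int}U$ from $z_0$. For small $t>0$, the position stays in one open cell during $(0,2t]$. Given $(t',z')$ near $(t,z(t))$, add to this motion, on $[t/2,t']$, the cubic that vanishes with its derivative at $t/2$ and makes the final state equal to $z'$. The cubic is small in $C^2$. The new curve thus stays in the cell, and its input $f(x)-\ddot x/\omega^2$ stays in $U$. Hence $(t,z(t))\in\Omega$ for all small $t>0$, and $(0,z_0)$ lies in the closure of $\Omega$.

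Next fix a constant $u\in U$, and let $b:=(1,v,\omega^2(f-u))$. By (P2), the local flow of $b$ on $\mathbb R\times\mathcal Z$ consists of homeomorphisms between open sets. Forward in time it maps reachable points to reachable points, so it leaves $\Omega$ forward invariant.

Given a point of $\mathbb R\times\mathcal Z$, choose a small piece $S$ of a hyperplane through it. We take $\{t=\text{const}\}$ if $x\notin\Sigma$, and $\{x\in\Sigma\}$ otherwise. Let $\Psi(\zeta,s)$ be the flow for time $s$ from $\zeta\in S$. By transversality, $\Psi$ parametrizes a neighborhood of the point, and it is a diffeomorphism on each of $\{s\ge0\}$ and $\{s\le0\}$.

On both sides of $S$, the field $b$ is divergence free. Its component normal to $S$ is the same on both sides: it equals $1$ in the first case, and $v\cdot n$ in the second, where $n$ is normal to $\Sigma$. Hence the absolute Jacobian of $\Psi$ is a function $J(\zeta)$ independent of $s$. For $\varphi\ge0$ supported in the neighborhood,

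$$\int_\Omega b\cdot\nabla\varphi=\int_SJ(\zeta)\int\mathbf 1_\Omega(\Psi(\zeta,s))\,\partial_s(\varphi\circ\Psi)\,ds\,d\zeta\le0,$$

because $\mathbf 1_\Omega\circ\Psi$ is nondecreasing in $s$. A partition of unity gives the inequality for all $\varphi\ge0$ supported in $\mathbb R\times\mathcal Z$.

For a general test function $\varphi\ge0$, apply this inequality to $\varphi g_\delta$, where

$$g_\delta:=\min\big\{1,\ (\operatorname{dist}(z,\mathbb R^{2d}\setminus\mathcal Z)/\delta-1)_+\big\}.$$

By (P1), $g_\delta\to1$ almost everywhere as $\delta\to0$. Within the support of $\varphi$, the gradient of $g_\delta$ is bounded by $1/\delta$ and vanishes outside a set of volume $O(\delta^2)$. Since $b$ is locally bounded, letting $\delta\to0$ proves (3) for constant $a$.

Finally, let $a=\sum_k\lambda_k(t,x)u_k$ be a finite convex combination of points $u_k\in U$, with smooth weights. Apply the constant case to $u_k$ and $\lambda_k\varphi$, and sum over $k$. Since $\sum_k\lambda_k=1$ and $\nabla_v\lambda_k=0$, the sum is (3). Every measurable $U$-valued function is an almost everywhere limit of such combinations, as one sees by mollifying simple functions. Dominated convergence completes the proof. $\square$

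## B Proof of Lemma 2

(i) Let $\chi:=\mathbf 1_\Omega$ and $\mu:=Y\chi+\operatorname{div}_v(G\chi)$. By (4), the distributions $\mu$ and $\mu\pm\beta\,\partial_{v_j}\chi$ are nonnegative. They are therefore Radon measures, and $|\partial_{v_j}\chi|\le\mu/\beta$.

Let $G_k$ be mollifications of $G$ in $(t,x)$. Then $\operatorname{div}_v(G_k\chi)=G_k\cdot\nabla_v\chi$ has total variation measure at most $|\nabla_v\chi|$. This bound passes to the distributional limit $\operatorname{div}_v(G\chi)$. Hence $|Y\chi|\le\mu+|\nabla_v\chi|$, and so $|D\chi|\le C\mu/\beta$.

Testing $\mu$ with $|\varphi|$ and using $|G|\le1$ gives $\int|\varphi|\,d\mu\le\int_\Omega|D\varphi|$. The product rule now yields

$$\|D(\chi\varphi)\|\le\int|\varphi|\,d|D\chi|+\int_\Omega|D\varphi|\le\frac C\beta\int_\Omega|D\varphi|.$$

(ii) We use the commutator argument underlying Hörmander's estimates [20]. The flow of $Y$ and the translations in $v$ preserve volume. Composing $g$ with the flow of $Y$ for a time $s$ changes it by at most $|s|\,\|Yg\|$ in $L^1$. Translating $v$ by $q$ changes it by at most $|q|\,\|\nabla_vg\|$.

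For $w=(s,y,q)\in\mathcal B_r$, perform the following six moves: add $y/r$ to $v$; flow for the time $r$; subtract $y/r$ from $v$; flow for the time $-r$; flow for the time $s$; add $q$ to $v$. The first four translate $x$ by $y$, and all six together map $\zeta$ to $\zeta\circ w$. There are three moves of each kind, each of size at most $r$. The triangle inequality gives (6). $\square$

## C Proof of Lemma 3

We first derive a density estimate of De Giorgi type, whose isoperimetric ingredient is a special case of those in [21]. Let

$$E_r:=\Omega\cap(\zeta_*\circ\mathcal B_r),\qquad A(r):=|E_r|,\qquad N:=3d+1.$$

Then $|\mathcal B_r|=|\mathcal B_1|r^N$, and $A$ is nondecreasing and locally Lipschitz. It is positive for $r>0$, because $\Omega$ is open and $\zeta_*$ lies in its closure.

Define $\varrho(\zeta_*\circ(t,x,v)):=\max\{|t|,|x|^{1/2},|v|\}$. Away from $\zeta_*$, this function is locally Lipschitz, with $|Y\varrho|\le1$ and $|\nabla_v\varrho|\le1$ almost everywhere. Indeed, where $|x|^{1/2}$ attains the maximum, $|Y\varrho|\le|v|/(2|x|^{1/2})\le1/2$.

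Apply (5) to $\varphi=\min\{1,(r+\delta-\varrho)_+/\delta\}$ and let $\delta\to0$. Lower semicontinuity of the total variation gives $\|D\mathbf 1_{E_r}\|\le CA'(r)/\beta$ for almost every $r$. For such $r$ and every $\rho>0$, averaging (6) over $w\in\mathcal B_\rho$ yields

$$\int_{E_r}\frac{|(\zeta\circ\mathcal B_\rho)\setminus E_r|}{|\mathcal B_\rho|}\,d\zeta\le\frac{C\rho}\beta A'(r). \tag{18}$$

First choose $\rho$ with $|\mathcal B_\rho|=2A(r)$. The integrand in (18) is then at least $1/2$, so $A^{1-1/N}\le CA'/\beta$. Integration gives $A(r)\ge(c\beta r)^N$. Since $A(R)\le CR^N$, it follows that

$$\int_{R/2}^R\frac{A'(r)}{A(r)}\,dr=\log\frac{A(R)}{A(R/2)}\le C\log(2/\beta).$$

Thus there is $r\in(R/2,R)$ for which (18) holds and $A'(r)/A(r)\le C\log(2/\beta)/R$.

For this $r$, use (18) again, now with $\rho:=c'\beta R/\log(2/\beta)$. If $c'$ is small enough, depending only on $\theta$ and $d$, then $\rho\le R$ and the average of the integrand over $E_r$ is at most $2^{-(2d+1)}\theta$. Hence there is $\zeta\in E_r$ such that the convex set $\mathcal P:=\zeta\circ\mathcal B_\rho$ satisfies

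$$|\mathcal P\setminus\Omega|\le2^{-(2d+1)}\theta\,|\mathcal P|.$$

It remains to find a Euclidean ball. The velocity component of $\zeta$ has norm at most $2$, so $\mathcal P$ contains the open ball of radius $\rho^2/3$ around $\zeta$. Let $\mathcal P':=\zeta+\frac12(\mathcal P-\zeta)$ and $s:=\rho^2/7$. By convexity, $\mathbb B(\zeta',s)\subset\mathcal P$ for every $\zeta'\in\mathcal P'$. Fubini's theorem gives

$$\int_{\mathcal P'}\frac{|\mathbb B(\zeta',s)\setminus\Omega|}{|\mathbb B(\zeta',s)|}\,d\zeta'\le|\mathcal P\setminus\Omega|\le\theta\,|\mathcal P'|.$$

Some $\zeta'\in\mathcal P'$ is therefore the center of a ball with the required radius and coverage. Its time, position and velocity differ from those of $\zeta_*$ by at most $2R$, $5R$ and $2R$, respectively, so $|\zeta'-\zeta_*|\le6R$. $\square$
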